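# Exact Optimal Rates for Minimizing a Supporting Function on the Unit Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distance and inclusion problems for reachable sets lead to minimizing the supporting function of a convex compact set on the unit sphere. Balashov, Biglov and Tremba proved that gradient projection converges linearly if the set is strongly convex with radius $R$, the minimum $J$ is negative, and the initial value is nonpositive. We find the exact optimal worst-case error after $k$ evaluations of a supporting point in two settings. In the first, the set is only compared with balls centred on the normal line at the solution. This covers every convex compact set that misses the origin, and some sets with $J\geqslant0$. Here gradient projection with explicit step-sizes is exactly optimal. For one supporting ball of radius $R$ and $J<0$, the optimal factor per step is $R/(R+|J|)$, and any initial vector is allowed. In the second setting, the set is strongly convex and $J<0$. Here a version with momentum gives exactly the best reduction of the distance to the projection of the origin, with asymptotic factor $1-\sqrt{|J|/(R+|J|)}$. The optimal methods use the constants of the class, including a bound for $J$. Optimality is among deterministic methods in dimension $n\geqslant2k+3$.

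*Keywords:* gradient projection method, supporting function, strong convexity, reachable set, lower complexity bound

## 1. INTRODUCTION

We work in $\mathbb R^n$ with the inner product $(\cdot,\cdot)$. We write $\mathcal B_r(a)$ for the closed ball with centre $a$ and radius $r\geqslant0$, $\mathcal S_1$ for the unit sphere, and $P_{\mathcal M}$ for the metric projection onto $\mathcal M$. A convex compact set $\mathcal N$ has the supporting function $f(p)=s(p,\mathcal N)=\max_{x\in\mathcal N}(p,x)$. The maximizers form the set $\mathcal N(p)$ of supporting points. Our subject is the problem

$$\min_{\|p\|=1}f(p)=J. \tag{1}$$

Let $p_*$ be its solution and $z_*=Jp_*$. If $0\notin\mathcal N$, then $J<0$ and $z_*=P_{\mathcal N}0$. If $0\in\mathcal N$, then $J$ is the distance from the origin to the boundary of $\mathcal N$.

Balashov, Biglov and Tremba [1] reduced several problems on reachable sets to (1) and applied the gradient projection method

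$$p_{k+1}=P_{\mathcal S_1}(p_k-\lambda z_k),\qquad z_k\in\mathcal N(p_k). \tag{2}$$

Their basic result [1, Theorem 2] assumes that $\mathcal N$ is strongly convex with radius $R$ (an intersection of balls of that radius), that $J<0$, and that $f\leqslant0$ at the initial vector. Put $L=\max_{x\in\mathcal N}\|x\|$. For $0<\lambda<\min\{1/(2R),1/(2L)\}$, each step multiplies $f(p_k)-J$ by at most

$$1-\frac{\lambda|J|}{2L\lambda+2}. \tag{3}$$

This factor exceeds $1-|J|/(4R)$ and does not depend on the dimension. The same paper shows that reachable sets need not be strongly convex, and that a random initial vector may be admissible only with very small probability.

Further sufficient conditions for linear convergence of (2) are studied in [2, 3]. The condition $\mathcal N\subset\mathcal B_R(z_*-Rp_*)$ comes from this line of work and is stated in [1]. The closely related conditional gradient method goes back, for this problem, to Gilbert [4]. Its rates under global and one-point curvature conditions were obtained in [5–7]. Recently Grimmer and Liu [8] and Pokutta [9] found the optimal order $k^{-4}$ of the objective error for projection onto strongly convex sets, with no restriction on the position of the point. Their bounds match up to constant factors. The accelerated dual method in [9] already gives a square-root dependence on the condition number of the dual problem.

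Exact results are known for unconstrained minimization of functions. Taylor and Drori [10, 11] found an exactly optimal method for smooth strongly convex functions. Under conditions imposed only relative to the minimizer, acceleration can be impossible [12, 13].

We obtain exact results for problem (1).

- For a broad class of one-point conditions, gradient projection with explicit step-sizes has the smallest possible worst-case error after each number of steps (Theorem 1). Strong convexity is not required, and some cases with $J\geqslant0$ are included.
- Under the supporting ball condition with $J<0$, the fixed step $1/R$ attains the optimal asymptotic factor from a whole hemisphere of initial vectors. This condition is also necessary for a fixed step to contract towards $p_*$ (Theorem 2).
- For strongly convex sets with $J<0$, we give an exactly optimal method that can start from any point of the set (Theorem 3).

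The lower bounds require $n\geqslant2k+3$. Thus they concern guarantees that, like (3), are independent of the dimension. In a fixed dimension, cutting-plane methods [14] can eventually do better.

### 1.1. Notation and Auxiliary Results

A *call* at a vector $y\ne0$ returns one point of $\mathcal N(y)$, which also determines $f(y)$. If there are several such points, any of them may be returned. A *method* is a deterministic rule that chooses the calls and the output from its input and the previous answers. There are no restrictions on its memory, its arithmetic work, or the vectors $y$. The angle between $a$ and $b$ is denoted by $\angle(a,b)$.

We use the elementary inequality [1, Lemma 1]

$$\left\|\frac a{\|a\|}-\frac b{\|b\|}\right\|^2\leqslant\frac{\|a-b\|^2}{\|a\|\,\|b\|},\qquad a,b\ne0. \tag{4}$$

**Proposition 1** [15, 16]. *For a convex compact set $\mathcal N$, the following are equivalent:*

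*(i) $\mathcal N$ is strongly convex with radius $R$;*

*(ii) $\mathcal N+\mathcal N'=\mathcal B_R(0)$ for some convex compact set $\mathcal N'$;*

*(iii) for all $v\ne0$, $z\in\mathcal N(v)$ and $x\in\mathcal N$,*

$$\frac{\|v\|}R\|z-x\|^2\leqslant2(v,z-x). \tag{5}$$

Both lower bounds use the following form of the resisting oracle argument of Nemirovsky and Yudin [14].

**Lemma 1.** *Let $n\geqslant2k+3$ and fix $e_0\in\mathcal S_1$. Assign a convex compact set to every orthonormal system $e_0,e_1,\dots,e_{k+1}$. Suppose that, for $1\leqslant j\leqslant k$, a supporting point of this set at any nonzero $y\perp e_j,\dots,e_{k+1}$ can be computed from $y,e_0,\dots,e_j$ alone. Then for every method with a fixed input and $k$ calls there are a system and valid answers for which the output is orthogonal to $e_{k+1}$.*

### 1.2. Assumptions on $\mathcal N$

Each result uses only some of the following conditions.

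1. Numbers $r\geqslant0$ and $\bar J<r$ are given such that $J\leqslant\bar J$ and $\mathcal B_r(z_*-rp_*)\subset\mathcal N$.

2. A convex, nonincreasing, lower semicontinuous function $\Delta:[r,\infty)\to[0,\infty]$, $\Delta\not\equiv\infty$, is given such that

$$\|x-z_*+\rho p_*\|^2\leqslant\rho^2+\Delta(\rho)\qquad\text{for all }x\in\mathcal N,\ \rho\geqslant r. \tag{6}$$

3. $\mathcal N\subset\mathcal B_R(z_*-Rp_*)$ for a given $R>r$.

4. $\mathcal N$ is strongly convex with a given radius $R$, and $J\leqslant-d$ for a given $d>0$.

For $r=0$, Assumption 1 says only that $J\leqslant\bar J<0$. The function $\Delta$ measures how far a tangent ball is from containing the set. Every convex compact set with $J<0$ satisfies (6) with $\Delta\equiv(\operatorname{diam}\mathcal N)^2$, because $(p_*,x-z_*)\leqslant0$ on $\mathcal N$.

Assumption 3 is the case of Assumption 2 in which $\Delta=0$ on $[R,\infty)$ and $\Delta=\infty$ elsewhere. By (5), Assumption 4 implies Assumption 3 with $r=0$.

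### 1.3. Structure of the Paper

Section 2 treats one-point conditions, Section 3 the fixed step-size, and Section 4 strongly convex sets. Section 5 explains how to obtain the initial data. Section 6 applies the results to reachable sets. The proofs are in the Appendix.

## 2. OPTIMALITY OF THE GRADIENT PROJECTION METHOD

Assumptions: 1, 2.

Let $p_0\in\mathcal S_1$ and $\theta_0\in(0,\pi/2]$. Define angles $\theta_k\in[0,\pi/2]$ by

$$\ell_k(\rho)=r+(\rho-r)\cos\theta_k,\qquad \sin^2\theta_{k+1}=\inf_{\rho\geqslant r}\frac{\rho^2+\Delta(\rho)-\ell_k(\rho)^2}{(\rho-\bar J)^2}. \tag{7}$$

The fraction is nonnegative and lower semicontinuous, and it tends to $\sin^2\theta_k$ as $\rho\to\infty$. Hence $\theta_{k+1}\leqslant\theta_k$. In case of equality put $p_{k+1}=p_k$. Otherwise the infimum is attained at some $\rho_k$, and we put

$$p_{k+1}=P_{\mathcal S_1}\bigl(\ell_k(\rho_k)p_k-z_k\bigr),\qquad z_k\in\mathcal N(p_k). \tag{8}$$

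This is iteration (2) with the step-size $1/\ell_k(\rho_k)$, which can be computed in advance. An infinite step means that $p_{k+1}=-z_k/\|z_k\|$.

**Theorem 1.** *(a) Let Assumptions 1 and 2 hold and $\angle(p_0,p_*)\leqslant\theta_0$. Then iteration (8) is well defined and*

$$\angle(p_k,p_*)\leqslant\theta_k\qquad\text{for all }k\geqslant1.$$

*If $r=0$ and $\theta_0=\pi/2$, this holds for every $p_0\in\mathcal S_1$.*

*(b) Fix $r,\bar J,\Delta,\theta_0,p_0$, and let $n\geqslant2k+3$. For every method that makes $k$ calls and returns $\hat p\in\mathcal S_1$, there is a set satisfying Assumptions 1 and 2, with $J=\bar J$ and $\angle(p_0,p_*)=\theta_0$, on which valid answers lead to*

$$\angle(\hat p,p_*)\geqslant\theta_k.$$

So neither momentum nor storage of earlier supporting points improves the guarantee of (8), even by a constant factor. We now evaluate (7) in the main cases.

**Corollary 1.** *Let $\Delta$ correspond to Assumption 3. Suppose that*

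$$(1+\cos\theta_0)\bigl((R-\bar J)^2-(R-r)^2\bigr)>2r(R-r), \tag{9}$$

*which is always true for $\bar J\leqslant0$. Then one can take $\rho_k=R$ for all $k$, and*

$$\lim_{k\to\infty}\frac{\sin\theta_{k+1}}{\sin\theta_k}=\frac{\sqrt{R(R-r)}}{R-\bar J}<1.$$

*For $r=0$ one has exactly*

$$\sin\theta_k=\left(\frac R{R+|\bar J|}\right)^k\sin\theta_0.$$

*If (9) fails, then $\theta_k=\theta_0$ for all $k$.*

*Remark 1.* Condition (9) holds for small $\theta_0$ if and only if

$$\bar J<R-\sqrt{R(R-r)}.$$

For $r>0$ the right-hand side is positive, so the origin may lie inside $\mathcal N$. At or above this threshold, no method can guarantee any improvement of the initial vector within $(n-3)/2$ calls.

**Corollary 2.** *Let $r=0$ and $\Delta(\rho)=K\rho^{-\nu}$, where $K>0$ and $\nu\geqslant0$. Then $\theta_k$ has exact order $k^{-(1+\nu)/2}$. For $\nu=0$,*

$$\frac1{\sin^2\theta_k}=\frac1{\sin^2\theta_0}+\frac{k\bar J^2}K.$$

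## 3. THE FIXED STEP-SIZE

Assumptions: 1, 3 in part (a) of the next theorem.

The step-sizes in (8) depend on $\bar J$. For $J<0$, the optimal asymptotic factor can be reached without this information.

**Theorem 2.** *Let $J<0$.*

*(a) Under Assumptions 1 and 3, take $\lambda=1/R$ and any $p_0\in\mathcal S_1$ with $(p_0,p_*)\geqslant0$. Then iteration (2) satisfies*

$$\|p_{k+1}-p_*\|^2\leqslant\frac{R(R-r)}{(R-J)\bigl(R-r+(r-J)(p_k,p_*)\bigr)}\,\|p_k-p_*\|^2. \tag{10}$$

*The factor in (10) is at most $R/(R-J)<1$. With $q=\sqrt{R(R-r)}/(R-J)$,*

$$\|p_k-p_*\|=O(q^k),\qquad f(p_k)-J\leqslant\frac{R-J}2\|p_k-p_*\|^2.$$

*(b) Conversely, let $\mathcal N$ be any convex compact set with $J<0$, and let $\lambda,C>0$. Suppose that every $p\in\mathcal S_1$ near $p_*$ has a supporting point $z$ with*

$$\|P_{\mathcal S_1}(p-\lambda z)-p_*\|\leqslant C\|p-p_*\|.$$

*Then $\mathcal N\subset\mathcal B_R(z_*-Rp_*)$ for some $R$.*

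*Remark 2.* Smaller steps are covered by enlarging $R$. Since $f(p)\geqslant J(p,p_*)$, every initial vector allowed in [1] is allowed here. For $r=0$, the asymptotic factor for the function values is $(1+|J|/R)^{-2}$. When $|J|/R$ is small, this is about $1-2|J|/R$, whereas (3) exceeds $1-|J|/(4R)$.

## 4. STRONGLY CONVEX SETS

Assumption: 4.

Strong convexity also relates the supporting points at two different iterates, and this permits a faster method. Put $\sigma=d/(R+d)$ and $\kappa_0=1$. For $k\geqslant1$ let $\alpha_k$ be the positive root of

$$\alpha^2=\sigma\bigl(1-\kappa_{k-1}^2(1-\alpha)^2\bigr),$$

and set

$$\kappa_k=(1-\alpha_k)\kappa_{k-1},\qquad\gamma_k=\frac{\alpha_k(1-\alpha_k)}{\kappa_k^2}.$$

In particular,

$$\alpha_k^2=\sigma(1-\kappa_k^2). \tag{11}$$

**Lemma 2.** *For $k\geqslant1$ we have $\sigma<\alpha_k<\sqrt\sigma$ and*

$$(1-\sqrt\sigma)^k\leqslant\kappa_k\leqslant2(1-\sqrt\sigma)^k.$$

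Take any $x_0\in\mathcal N$, put $v_0=0$ and $z_0=x_0$, and iterate

$$\begin{gathered}v_k=v_{k-1}-\frac{\|v_{k-1}\|}Rz_{k-1}-\gamma_kx_{k-1},\qquad z_k\in\mathcal N(v_k),\\ x_k=(1-\alpha_k)x_{k-1}+\alpha_kz_k,\qquad p_k=-x_k/\|x_k\|.\end{gathered} \tag{12}$$

Up to scaling, the first two terms of $v_k$ form the step (2) with $\lambda=1/R$. The third term carries an average of the earlier points. Each iteration takes one call and $O(n)$ operations.

**Theorem 3.** *(a) Under Assumption 4, iteration (12) is well defined, $x_k\in\mathcal N$, and for all $k\geqslant1$*

$$|J|\,\|p_k-p_*\|\leqslant\|x_k-z_*\|\leqslant\kappa_k\|x_0-z_*\|.$$

*Consequently, $f(p_k)-J\leqslant\dfrac{R+|J|}{2J^2}\,\kappa_k^2\,\|x_0-z_*\|^2$.*

*(b) Let $n\geqslant2k+3$ and $0<\kappa<\kappa_k$. For every method with input $R,d,x_0$ and $k$ calls, there are a set satisfying Assumption 4 and a point $x_0\in\mathcal N$ such that the distance from $z_*$ to the linear span of the output exceeds $\kappa\|x_0-z_*\|$. Thus no method can reduce the constant $\kappa_k$, either for the point $z_*$ or for the vector $p_*$.*

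*Remark 3.* The numbers $\kappa_k$ are the optimal constants of Taylor and Drori [10, 11] for smooth strongly convex functions with condition number $1/\sigma$. Our potential function and the simplex in our lower bound are adapted from their work.

Their theorems do not apply directly. The natural dual function $f(y)+\|y\|^2/2$ is not smooth at the origin, and its gradient has local Lipschitz constant at most $1/\sigma$ in general only for $\|y\|\geqslant d$. Also, a hard function need not be a supporting function. The new steps are the homogeneous iteration (12), which loses nothing on the way to the solution, and the construction of hard strongly convex sets. These sets are small, so part (b) is a statement about the ratio of the final and initial errors.

## 5. CHOOSING THE INITIAL DATA

Let $J<0$. One call at an arbitrary vector gives a point $x_0\in\mathcal N$, which is admissible in Theorem 3. The vector $p_0=-x_0/\|x_0\|$ satisfies

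$$(p_0,p_*)\geqslant\frac{|J|}{\|x_0\|}>0.$$

It is therefore admissible in Theorem 2, and in Theorem 1 with $\theta_0=\pi/2$. No random search is needed.

Every $p\in\mathcal S_1$ with $f(p)<0$ gives valid parameters $\bar J=f(p)$ and $d=-f(p)$. Under Assumption 3 or 4, Theorem 2 produces such values without knowledge of $J$, and they converge linearly to $J$ and $|J|$.

## 6. EXAMPLES

### 6.1. Distance to a Reachable Set

Consider the system $\dot x=Ax+bu$, $x(0)=0$, $|u|\leqslant1$, where $n\geqslant2$ and the pair $(A,b)$ is controllable. Let $\mathcal R(t)$ be its reachable set at time $t>0$, and let $\mathcal M$ be a strongly convex target disjoint from $\mathcal R(t)$. The distance between them is $|J|$ for $\mathcal N=\mathcal R(t)+(-\mathcal M)$.

Let $m\geqslant1$ bound the multiplicities of the zeros of the switching function $\varphi(\tau)=(p_*,e^{A\tau}b)$ on $[0,t]$. By controllability, $m=n-1$ is always valid.

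**Corollary 3.** *If $m=1$, then $\mathcal N$ satisfies Assumption 3 with $r=0$ and some $R$. Hence (2), started as in Section 5, converges linearly for every sufficiently small fixed step.*

*If $m\geqslant2$, then $\mathcal N$ satisfies Assumption 2 with $r=0$ and $\Delta(\rho)=K\rho^{-2/(m-1)}$ for some $K$. Hence (8), with this $\Delta$, any $\bar J\in[J,0)$ and $\theta_0=\pi/2$, gives from every initial vector*

$$\|p_k-p_*\|=O\Bigl(k^{-\frac{m+1}{2(m-1)}}\Bigr).$$

The underlying growth estimate is standard for bang-bang controls; compare [6, 17]. For simple zeros, the corollary replaces the local argument of [1, Section 6.1] by a global one. For the three-dimensional system in [1, formula (10)], where a double zero destroys strong convexity, it gives $O(k^{-3/2})$ for every such target. We do not claim that the extremal sets in Theorem 1(b) are reachable sets of this form.

### 6.2. Inclusion Problems

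In [1, Sections 3 and 4], the tests $\mathcal R(t)\subset\mathcal M$ and $\mathcal R(t)\supset\mathcal M$ are reduced to (1). Under the assumptions made there, $\mathcal N$ is strongly convex with some radius $R$ and has the form $\mathcal N_0+\mathcal B_r(0)$, with $\mathcal N_0$ convex and compact. Let $0<r<R$. For $J<0$, the contraction factor given by [1, Theorems 3 and 4] is at least $\sqrt{1-r^4/R^4}$.

By Proposition 1(ii), the set $\mathcal N_0$ is strongly convex with radius $R-r$. Its supporting point at a unit vector $p$ is $\mathcal N(p)-rp$. Problem (1) for $\mathcal N_0$ has the same solution $p_*$ and the value $J-r$. If $J\leqslant0$, Theorem 3 applies to $\mathcal N_0$ with $d=r$ and gives

$$\|p_k-p_*\|\leqslant\frac{2\operatorname{diam}\mathcal N_0}r\left(1-\sqrt{\frac rR}\right)^k.$$

More generally, if $J\leqslant\bar J<r$, the choice $d=r-\bar J$ gives the factor $1-\sqrt{(r-\bar J)/(R-\bar J)}$.

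## 7. CONCLUSION

We have determined the best dimension-independent guarantees of deterministic methods for problem (1) in two settings. Under Assumptions 1 and 2, the best angular error is $\theta_k$, and gradient projection attains it. Under Assumption 4, the best error ratio is $\kappa_k$, and iteration (12) attains it. For $J<0$ and large $R/|J|$, a fixed reduction of the error thus takes of order $R/|J|$ calls with one supporting ball, and of order $\sqrt{R/|J|}$ calls with strong convexity.

## APPENDIX

### A.1. PROOF OF LEMMA 1

When the method makes its $j$th call $y_j$, choose a unit vector $e_j$ orthogonal to $e_0,\dots,e_{j-1}$ and $y_1,\dots,y_j$. Answer by the given rule. After the output is produced, choose $e_{k+1}$ orthogonal to the output, to $e_0,\dots,e_k$, and to $y_1,\dots,y_k$. Each choice involves at most $2k+2<n$ linear conditions. In the final system $y_j\perp e_j,\dots,e_{k+1}$ for every $j$, so all answers are valid. □

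### A.2. PROOF OF THEOREM 1

(a) Suppose that $(p_k,p_*)\geqslant\cos\theta_k$. There is nothing to prove if $\theta_{k+1}=\theta_k$. Otherwise put $\rho=\rho_k$, $\ell=\ell_k(\rho)$ and $w=z_k-z_*+\rho p_*$. The inner ball gives

$$(p_k,z_k)\geqslant(p_k,z_*-rp_*)+r.$$

Therefore $(p_k,w)\geqslant r+(\rho-r)(p_k,p_*)\geqslant\ell\geqslant0$. By (6) and (7),

$$\|\ell p_k-w\|^2\leqslant\|w\|^2-\ell^2\leqslant(\rho-\bar J)^2\sin^2\theta_{k+1}\leqslant(\rho-J)^2\sin^2\theta_{k+1}.$$

On the other hand,

$$\ell p_k-z_k=(\rho-J)p_*+(\ell p_k-w).$$

Since $\theta_{k+1}<\pi/2$, this vector is nonzero and makes an angle of at most $\theta_{k+1}$ with $p_*$. Induction proves the estimate.

If $r=0$ and $\theta_0=\pi/2$, then $\ell_0\equiv0$. The fraction in (7) is less than $1$ for large $\rho$, so $\theta_1<\theta_0$. The bound for $\|\ell p_0-w\|$ now follows from (6) alone, with no condition on $p_0$.

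(b) *The set.* Put $e_0=p_0$ and $J=\bar J$. For an orthonormal system $e_0,\dots,e_{k+1}$ define the unit vector $p_*=\sum_{j=0}^{k+1}a_je_j$ by

$$a_0=\cos\theta_0,\qquad a_j=\sqrt{\sin^2\theta_{j-1}-\sin^2\theta_j}\quad(1\leqslant j\leqslant k),\qquad a_{k+1}=\sin\theta_k.$$

Let $z_*=Jp_*$ and $\mathcal B=\mathcal B_r(z_*-rp_*)$. For $1\leqslant j\leqslant k$, let $\Pi_j$ be the orthogonal projector onto $\{e_j,\dots,e_{k+1}\}^\perp$, so that $\|\Pi_jp_*\|=\cos\theta_{j-1}$. Put $b_j=a_j(\rho_{j-1}-J)$ if $a_j>0$, and $b_j=0$ otherwise. Define

$$\mathcal V_j=\Pi_j\mathcal B-b_je_j,\qquad\mathcal N=\operatorname{co}(\mathcal B\cup\mathcal V_1\cup\dots\cup\mathcal V_k).$$

*The assumptions.* Inequality (6) holds on $\mathcal B$ and is preserved by convex hulls. So it suffices to check it for $x\in\mathcal V_j$. Fix $\rho\geqslant r$ and put $D=\rho-J$. Split $x+Dp_*$ into its components in the range of $\Pi_j$, along $e_j$, and along the later vectors. This gives

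$$\|x+Dp_*\|^2\leqslant\ell_{j-1}(\rho)^2+(Da_j-b_j)^2+D^2\sin^2\theta_j.$$

Hence we need

$$G(\rho):=\rho^2+\Delta(\rho)-\ell_{j-1}(\rho)^2-(\rho-J)^2\sin^2\theta_j\geqslant(Da_j-b_j)^2. \tag{A.1}$$

By (7), $G\geqslant0$, which settles the case $a_j=0$. If $a_j>0$, then $G$ attains its minimum $0$ at $\rho_{j-1}$. Moreover, $G$ is the sum of the convex function $\Delta$ and a quadratic polynomial with leading coefficient

$$1-\cos^2\theta_{j-1}-\sin^2\theta_j=a_j^2.$$

Strong convexity of $G$ yields $G(\rho)\geqslant a_j^2(\rho-\rho_{j-1})^2$, which is (A.1).

Letting $\rho\to\infty$ in (6) gives $f(p_*)\leqslant J$. The inclusion $\mathcal B\subset\mathcal N$ gives $f(p)\geqslant r-(r-J)(p,p_*)$ on $\mathcal S_1$. So $p_*$ is indeed the unique solution of (1), its value is $J$, and Assumptions 1 and 2 hold.

*The answers.* Let $y\perp e_j,\dots,e_{k+1}$. Then $s(y,\mathcal V_i)=s(y,\mathcal B)$ for all $i\geqslant j$. Hence the maximum of $(y,\cdot)$ over $\mathcal N$ is attained on one of $\mathcal V_1,\dots,\mathcal V_j$. For $i\leqslant j$, a supporting point of $\mathcal V_i$ is

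$$(J-r)\sum_{l<i}a_le_l-b_ie_i+r\frac{\Pi_iy}{\|\Pi_iy\|},\qquad\text{where }\ \Pi_iy=y-\sum_{i\leqslant l<j}(y,e_l)e_l.$$

The last term is omitted if $\Pi_iy=0$. These points depend only on $y,e_0,\dots,e_j$, and we return the first of them that maximizes $(y,\cdot)$.

By Lemma 1, $\hat p\perp e_{k+1}$ for some system. Then $(\hat p,p_*)\leqslant\sqrt{1-a_{k+1}^2}=\cos\theta_k$. □

### A.3. PROOF OF COROLLARY 1

Put $c=\cos\theta_k$ and $u=(\rho-r)/(\rho-\bar J)$. For $\rho\geqslant R$, the fraction in (7) equals

$$(1-c)\Bigl[(1+c)u^2+\frac{2r}{r-\bar J}\,u(1-u)\Bigr].$$

This polynomial in $u$ has a nonnegative derivative at $0$, so on $[0,1]$ it is nondecreasing or concave. The infimum is therefore either its value at $\rho=R$ or its limit as $\rho\to\infty$. Thus

$$\frac{\sin^2\theta_{k+1}}{\sin^2\theta_k}=\min\left\{1,\ \frac{(R-r)^2+2r(R-r)/(1+\cos\theta_k)}{(R-\bar J)^2}\right\}.$$

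For $k=0$, the second entry is less than $1$ exactly when (9) holds. In that case it does not increase with $k$, so $\theta_k\to0$ and the stated formulas follow. Otherwise the sequence is constant.

If $\bar J\leqslant0<r$, the left-hand side of (9) is at least $2Rr-r^2>2r(R-r)$. If $r=0$, then (9) follows from $\bar J<0$. □

### A.4. PROOF OF COROLLARY 2

Put $d=|\bar J|$ and $u_k=\sin^2\theta_k$. By (7), $u_k>0$ and

$$u_k-u_{k+1}=\sup_{\rho>0}\frac{(2\rho d+d^2)u_k-K\rho^{-\nu}}{(\rho+d)^2}.$$

The right-hand side is positive and nondecreasing in $u_k$, so $u_k\to0$.

For small $u_k$, the numerator can be positive only if $\rho\geqslant d$ and $\rho^{1+\nu}\geqslant K/(3du_k)$. In this range the fraction is at most $3du_k/\rho$. At $\rho^{1+\nu}=K/(du_k)$ it is at least $du_k/(4\rho)$. Therefore $u_k-u_{k+1}$ has exact order $u_k^{1+1/(1+\nu)}$. The increments of $u_k^{-1/(1+\nu)}$ then lie between two positive constants for large $k$, which proves the first claim.

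For $\nu=0$, the Cauchy–Schwarz inequality gives

$$(\rho+d)^2\leqslant(\rho^2u_k+K)\Bigl(\frac1{u_k}+\frac{d^2}K\Bigr),$$

with equality at $\rho=K/(du_k)$. Hence $1/u_{k+1}=1/u_k+d^2/K$. □

### A.5. PROOF OF THEOREM 2

(a) Suppose that $c=(p_k,p_*)\geqslant0$. Put $D=R-J$, $w=z_k-z_*+Rp_*$ and $\xi=R-(p_k,w)$. The outer ball gives $\|w\|\leqslant R$. As in A.2, the inner ball gives $(p_k,w)\geqslant r+(R-r)c$. Thus

$$0\leqslant\xi\leqslant(R-r)(1-c).$$

The vector $v=Rp_k-z_k=Dp_*+Rp_k-w$ satisfies

$$\|v-Dp_*\|^2\leqslant2R\xi,\qquad\|v\|\geqslant(p_k,v)=Dc+\xi.$$

If $\xi=0$, then $p_{k+1}=p_*$. Otherwise $v\ne0$, and (4) gives

$$\|p_{k+1}-p_*\|^2\leqslant\frac{2R\xi}{D(Dc+\xi)}.$$

The right-hand side is nondecreasing in $\xi$. Substituting the upper bound for $\xi$ and using $2(1-c)=\|p_k-p_*\|^2$, we obtain (10).

The factor in (10) is at most $R/D<1$. So the iterates stay in the hemisphere, and $1-(p_k,p_*)$ decreases geometrically. The ratio of this factor to $q^2$ is $1+O(1-(p_k,p_*))$, and the product of these ratios converges. This proves $\|p_k-p_*\|=O(q^k)$. Finally, the outer ball gives

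$$f(p)\leqslant R-D(p,p_*)=J+\frac D2\|p-p_*\|^2,\qquad p\in\mathcal S_1. \tag{A.2}$$

(b) Let the superscript $\perp$ denote the component orthogonal to $p_*$, and put $\delta=\|p-p_*\|$. The vectors $p-\lambda z$ are bounded, so the hypothesis gives $\|(p-\lambda z)^\perp\|=O(\delta)$. Hence $\|z^\perp\|=O(\delta)$. For $p$ near $p_*$,

$$f(p)-(p,z_*)=(p,p_*)(p_*,z-z_*)+(p^\perp,z^\perp)\leqslant(p^\perp,z^\perp)=O(\delta^2).$$

Thus $f(p)\leqslant(p,z_*)+R(1-(p,p_*))$ near $p_*$ for some $R$. After enlarging $R$, this holds on the whole sphere. The right-hand side is the supporting function of $\mathcal B_R(z_*-Rp_*)$. □

### A.6. PROOF OF LEMMA 2

We have $\alpha_1=2\sigma/(1+\sigma)\in(\sigma,1)$. If $\kappa_{k-1}<1$, the convex quadratic $\alpha^2-\sigma(1-\kappa_{k-1}^2(1-\alpha)^2)$ is negative at $0$ and positive at $1$. So its positive root is unique and lies in $(0,1)$. Hence $\kappa_k$ decreases, and by (11) $\alpha_k$ increases and stays below $\beta=\sqrt\sigma$. This proves everything except the upper bound for $\kappa_k$.

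Write $\kappa_k=\omega(t_k)$, where $\omega(t)=2t/(1+t^2)$ and $t_k\in(0,1]$. Then $t_0=1$, and $t_k\leqslant t_1=(1-\beta)/(1+\beta)$ for $k\geqslant1$. By (11), $\alpha_k=\beta(1-t_k^2)/(1+t_k^2)$. Since $1+\beta\leqslant1/(1-\beta)$,

$$\omega(t_{k-1})=\frac{\kappa_k}{1-\alpha_k}=\frac{2t_k}{1-\beta+(1+\beta)t_k^2}\geqslant\omega\Bigl(\frac{t_k}{1-\beta}\Bigr).$$

Both arguments lie in $(0,1]$, where $\omega$ increases. Hence $t_k\leqslant(1-\beta)t_{k-1}$ and $\kappa_k\leqslant2t_k\leqslant2(1-\beta)^k$. □

### A.7. PROOF OF THEOREM 3(a)

Put $A_k=\|v_k\|/R$ and $\bar A_k=\sigma(\kappa_k^{-2}-1)/2$. By (11), $2\bar A_k=\alpha_k^2/\kappa_k^2$ for $k\geqslant1$, and

$$\bar A_k-\bar A_{k-1}=\frac{\sigma(2\alpha_k-\alpha_k^2)}{2\kappa_k^2}=\sigma(\bar A_k+\gamma_k).$$

Since $\sigma/(1-\sigma)=d/R$, this is equivalent to

$$\bar A_k=\bar A_{k-1}+\frac dR(\bar A_{k-1}+\gamma_k). \tag{A.3}$$

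On $\mathcal N$ we have $(p_*,x)\leqslant-d$. So (12) gives

$$(p_*,v_k)\geqslant(p_*,v_{k-1})+d(A_{k-1}+\gamma_k).$$

By induction and (A.3), $x_k\in\mathcal N$ and

$$A_k\geqslant(p_*,v_k)/R\geqslant\bar A_k. \tag{A.4}$$

In particular, $v_k\ne0$ for $k\geqslant1$.

Put $w_k=z_k-z_*$, $u_k=x_k-z_*$ and

$$\psi_k=2(v_k,w_k)-A_k\|w_k\|^2.$$

Then $\psi_0=0$, and $\psi_k\geqslant0$ by (5). Apply (5) with $v=v_{k-1}$, $z=z_{k-1}$ and $x=z_k$; for $k=1$ both sides vanish. After expansion it reads

$$\psi_{k-1}\geqslant2(v_{k-1}-A_{k-1}w_{k-1},\,w_k)+A_{k-1}\|w_k\|^2.$$

By (12),

$$v_{k-1}-A_{k-1}w_{k-1}=v_k+\gamma_ku_{k-1}+(A_{k-1}+\gamma_k)z_*.$$

Inequality (5) with $v=-z_*$, $z=z_*$ and $x=z_k$ gives $2(z_*,w_k)\geqslant(d/R)\|w_k\|^2$. Combining these three facts, we get

$$\psi_{k-1}\geqslant\psi_k+2\gamma_k(u_{k-1},w_k)+\Bigl[A_k+A_{k-1}+\frac dR(A_{k-1}+\gamma_k)\Bigr]\|w_k\|^2.$$

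By (A.3) and (A.4), the bracket is at least $2\bar A_k$. On the other hand, $u_k=(1-\alpha_k)u_{k-1}+\alpha_kw_k$, so

$$\frac{\|u_k\|^2}{\kappa_k^2}=\frac{\|u_{k-1}\|^2}{\kappa_{k-1}^2}+2\gamma_k(u_{k-1},w_k)+2\bar A_k\|w_k\|^2.$$

Thus $\psi_k+\|u_k\|^2/\kappa_k^2$ does not increase, and $\|u_k\|\leqslant\kappa_k\|u_0\|$.

The estimate for $p_k$ follows from (4), since $\|x_k\|\geqslant\|z_*\|=|J|$. The estimate for $f(p_k)$ follows from (A.2). □

### A.8. PROOF OF THEOREM 3(b)

Take a small $\eta>0$ and put $R'=R-2\eta$, $d'=d+\eta$. In this proof $\sigma$ denotes $d'/(R'+d')$, and $\alpha_j,\kappa_j$ are computed from this value. They depend continuously on $\sigma$, so we can fix $\eta$ for which still $\kappa_k>\kappa$.

*Step 1: a simplex.* Put

$$m_1=1,\qquad m_{j+1}=m_j\frac{(1-\alpha_j)(\alpha_j-\sigma)}{\alpha_j}.$$

These numbers are positive by Lemma 2. Let $a_j=\sqrt{\alpha_jm_j}$ and $b_j=\sqrt{m_j/\alpha_j}$ for $j\leqslant k$, and let $a_{k+1}=b_{k+1}=\sqrt{m_{k+1}}$. For an orthonormal system $e_0,\dots,e_{k+1}$ with a fixed $e_0$, define

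$$\xi_j=\sum_{1\leqslant i<j}a_ie_i+b_je_j,\qquad\mathcal P_j=\operatorname{co}\{\xi_1,\dots,\xi_j\},\qquad\xi_*=\xi_{k+1},\qquad\mathcal P=\mathcal P_{k+1}.$$

From (11),

$$\kappa_{j-1}^{-2}-1+\alpha_j=\frac{\alpha_j(1-\alpha_j)(\alpha_j-\sigma)}{\sigma-\alpha_j^2}=\frac{m_{j+1}}{m_j}(\kappa_j^{-2}-1).$$

Induction gives $\sum_{i\leqslant j}a_i^2=m_{j+1}(\kappa_j^{-2}-1)$ for $j\leqslant k$. Hence

$$(\xi_*,e_{k+1})=\kappa_k\|\xi_*\|. \tag{A.5}$$

Also, for $j\leqslant k$,

$$(\xi_*,\xi_j-\xi_{j+1})=m_j(1-\alpha_j)-m_{j+1}=\sigma b_j(b_j-a_j)>0. \tag{A.6}$$

We claim that for $1\leqslant j\leqslant k$

$$P_{\mathcal P}(\xi_*/\sigma+y)\in\mathcal P_j\qquad\text{whenever }y\perp e_j,\dots,e_{k+1}. \tag{A.7}$$

Let $\xi$ be the projection of $\xi_*/\sigma+y$ onto $\mathcal P_j$, and put $w=\xi_*/\sigma+y-\xi$. Then $(w,\xi_i-\xi)\leqslant0$ for $i\leqslant j$. For $i>j$, we use $(\xi,e_j)\leqslant b_j$ and (A.6) to get

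$$(w,\xi_i-\xi_j)=\frac{(\xi_*,\xi_i-\xi_j)}\sigma+(\xi,e_j)(b_j-a_j)\leqslant\frac{(\xi_*,\xi_{j+1}-\xi_j)}\sigma+b_j(b_j-a_j)=0.$$

So $(w,\xi_i-\xi)\leqslant0$ for all $i$. Thus $\xi$ is also the projection onto $\mathcal P$, which proves (A.7).

*Step 2: a function.* On $H=e_0^\perp$ define

$$\Phi(y)=\max_{\xi\in\mathcal P}\Bigl\{(y,\xi)-\frac{\|\xi-\xi_*/\sigma\|^2}{2R'}\Bigr\}+\frac\eta2\|y\|^2.$$

This function is strongly convex. Its gradient

$$\Phi'(y)=P_{\mathcal P}(\xi_*/\sigma+R'y)+\eta y$$

is Lipschitz with constant $R-\eta$. Therefore the conjugate function $\Phi^*$ is continuously differentiable and strongly convex with constant $1/(R-\eta)$, and its gradient is the inverse of $\Phi'$.

Put $\bar\xi=(d/d')\xi_*$ and $g=\Phi^*-\Phi^*(\bar\xi)$. Since $1/\sigma-R'/d'=1$, we have $\Phi'(-\xi_*/d')=\bar\xi$. Consequently,

$$g(\bar\xi)=0,\qquad g'(\bar\xi)=-\bar\xi/d,\qquad h:=g(0)\geqslant\|\bar\xi\|^2/d>0.$$

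The numbers $h$ and $\Phi^*(\bar\xi)$ do not depend on the orthonormal system.

*Step 3: the set.* For small $\varepsilon>0$ consider the convex body

$$\mathcal N=\bigl\{(d+\varepsilon^2\tau)e_0+\varepsilon\xi:\ \xi\in H,\ g(\xi)\leqslant\tau\leqslant2h-g(\xi)\bigr\}$$

and its point $x_0=(d+\varepsilon^2h)e_0$. Let $a$ be a boundary point with parameters $\xi_a$ and $\tau=g(\xi_a)$, and put $N_a=e_0-\varepsilon g'(\xi_a)$. For $x\in\mathcal N$, strong convexity of $g$ gives

$$\delta:=(N_a,x-a)\geqslant\frac{\|P_H(x-a)\|^2}{2(R-\eta)}. \tag{A.8}$$

The functions $g$ and $g'$ are bounded on the compact set $\{g\leqslant h\}$. So, uniformly in $a$ and $x$, we have $\delta=O(\varepsilon^2)$ and

$$(e_0,x-a)^2=\bigl(\delta+\varepsilon(g'(\xi_a),P_H(x-a))\bigr)^2\leqslant O(\varepsilon^2)\,\delta.$$

For small $\varepsilon$ it follows that

$$\|x-a\|^2\leqslant\bigl(2(R-\eta)+O(\varepsilon^2)\bigr)\delta\leqslant\frac{2R\delta}{\|N_a\|}.$$

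Thus $\mathcal N$ lies in a ball of radius $R$ whose boundary passes through $a$. By symmetry, the same holds at the remaining boundary points, where $\tau=2h-g(\xi)$. The intersection of all these balls contains $\mathcal N$, and no boundary point of $\mathcal N$ is interior to it. So the intersection equals $\mathcal N$, and $\mathcal N$ is strongly convex with radius $R$.

At the point $a=de_0+\varepsilon\bar\xi$ we have $N_a=a/d$. By (A.8), this point is $z_*=P_{\mathcal N}0$. Hence $|J|\geqslant d$, and Assumption 4 holds.

*Step 4: the answers.* Consider a call at $y_0e_0+y\ne0$, where $y\in H$ and $y\perp e_j,\dots,e_{k+1}$. The parameter $\xi$ of the supporting point maximizes $(y,\xi)-\varepsilon|y_0|g(\xi)$ subject to $g(\xi)\leqslant h$. The other parameter is $\tau=h+(h-g(\xi))\operatorname{sign}y_0$. Since $g(\bar\xi)<h$, the Kuhn–Tucker conditions are necessary and sufficient. They state that, for some $\mu>0$,

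$$\xi=\Phi'(y/\mu),\qquad\mu\geqslant\varepsilon|y_0|,\qquad g(\xi)\leqslant h,\qquad(\mu-\varepsilon|y_0|)(h-g(\xi))=0.$$

Here $g(\xi)=(y/\mu,\xi)-\Phi(y/\mu)-\Phi^*(\bar\xi)$. So the answer is determined by $\Phi$ and $\Phi'$ at the positive multiples of $y$. By (A.7), at these points $\mathcal P$ can be replaced by $\mathcal P_j$ in the definition of $\Phi$. On $\mathcal P_j$, the expression being maximized depends only on $y,e_1,\dots,e_j$ and fixed numbers.

The input $x_0$ is the same for all systems, so Lemma 1 applies. For some system the output is orthogonal to $e_{k+1}$. By (A.5), the distance from $z_*$ to the span of the output is then at least

$$(z_*,e_{k+1})=\varepsilon\kappa_k\|\bar\xi\|.$$

Finally, $\|x_0-z_*\|=\varepsilon\sqrt{\|\bar\xi\|^2+\varepsilon^2h^2}$. The ratio of these two quantities exceeds $\kappa$ for small $\varepsilon$. □

### A.9. PROOF OF COROLLARY 3

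Below, $C_1,C_2,\dots$ are constants independent of the point $x\in\mathcal N$. The bound on the multiplicities shows that the set $\{\tau\in[0,t]:|\varphi(\tau)|\leqslant\varepsilon\}$ has measure at most $C_1\varepsilon^{1/m}$ for all $\varepsilon>0$.

Write $z_*=y_*+w_*$, where $y_*$ and $w_*$ are the supporting points of $\mathcal R(t)$ and $-\mathcal M$ at $p_*$. Then $y_*=\int_0^te^{A\tau}b\,u_*(\tau)\,d\tau$ with $u_*=\operatorname{sign}\varphi$. Likewise write $x=y+w$, where $w\in-\mathcal M$ and $y$ corresponds to a function $u$ with $|u|\leqslant1$. The number $h=(p_*,z_*-x)$ is the sum of the two nonnegative terms

$$(p_*,y_*-y)=\int_0^t|\varphi|\,|u-u_*|\,d\tau\qquad\text{and}\qquad(p_*,w_*-w).$$

Splitting the interval according to whether $|\varphi|\leqslant\varepsilon$, we obtain

$$\int_0^t|u-u_*|\,d\tau\leqslant2C_1\varepsilon^{1/m}+h/\varepsilon.$$

Minimization over $\varepsilon$ gives $\|y-y_*\|\leqslant C_2h^{1/(m+1)}$. By (5), $\|w-w_*\|\leqslant C_3h^{1/2}$. Since $h$ is bounded on $\mathcal N$, it follows that $\|x-z_*\|^2\leqslant C_4h^{2/(m+1)}$. Therefore

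$$\|x-z_*+\rho p_*\|^2-\rho^2\leqslant C_4h^{2/(m+1)}-2\rho h.$$

For $m=1$, the right-hand side is nonpositive when $\rho\geqslant C_4/2$. For $m\geqslant2$, its supremum over $h\geqslant0$ has the form $K\rho^{-2/(m-1)}$. It remains to apply Theorem 2(a) in the first case, and Theorem 1(a) with Corollary 2 in the second. □
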